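\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{{\cal E}}
\def\J{{\cal J}}
\def\C{{\cal C}}
\def\H{{\cal H}}
\def\L{{\bf L}}
\def\n{{\bf n}}
\def\ve{\varepsilon}
\def\dv{\operatorname{div}}
\def\v{\medskip\noindent}
\def\endproof{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf A Maximum Principle for Moving Sets\\ with Finite Perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a moving set $t\mapsto\Omega(t)\subset\R^n$, in the model of Bressan, Chiri and Salehi. The Pontryagin maximum principle for this problem was known for planar motions with $\C^{1,1}$ boundary, while the existence theory only yields sets with finite perimeter. We prove the principle, with the adjoint equation in weak form, for every optimal motion and in every dimension $n\ge2$, provided that the cost of the total effort is finite and satisfies a doubling condition. General costs, a hard bound on the effort, and the minimum time problem are covered under a Slater-type condition, which holds whenever the set and its perimeter vary continuously in time. A planar example shows that optimal sets can have a dense set of corners on a boundary component, and that the conjectured maximum curvature rule fails for some nonconvex initial sets.
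\end{abstract}

\section{Introduction}

Let $\Omega(t)\subset\R^n$, $n\ge2$, be the region occupied at time $t$ by an invasive population. Left alone, this region spreads with constant normal speed. In the model derived in \cite{BCS1} from a controlled reaction-diffusion equation, one can force the boundary to move with inward normal speed $\beta$, by spending an effort $E(\beta)$ per unit of surface measure. The total effort of a smooth motion is thus
$$\E(t)=\int_{\partial\Omega(t)}E\bigl(\beta(t,x)\bigr)\,d\sigma .$$
We consider two problems posed by Bressan, Chiri and Salehi \cite{BCS}. Here $|S|$ is the Lebesgue measure of a set $S$.

\begin{itemize}
\item[{\bf (OP)}] {\it Given a bounded set $\Omega_0$ and constants $T>0$, $c_1,c_2\ge0$, minimize
\begin{equation}\label{cost}
\J(\Omega)=\int_0^T\phi\bigl(\E(t)\bigr)\,dt+c_1\int_0^T|\Omega(t)|\,dt+c_2\,|\Omega(T)|
\end{equation}
over all motions starting from $\Omega_0$.}
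\item[{\bf (MTP)}] {\it Given $M>0$, steer $\Omega_0$ to the empty set in the shortest time, keeping $\E(t)\le M$.}
\end{itemize}

Our standing assumptions are the following.
\begin{itemize}
\item[{\bf (A1)}] {\it $E:\R\to\R_+$ is convex and globally Lipschitz. For some $\beta_0<0$, it vanishes exactly on $]-\infty,\beta_0]$.}
\item[{\bf (A2)}] {\it $\phi:\R_+\to[0,+\infty]$ is convex and lower semicontinuous, with $\phi(0)=0$ and $\phi(s)/s\to\infty$ as $s\to\infty$. The value $M\doteq\sup\{s;\ \phi(s)<\infty\}$ lies in $]0,+\infty]$.}
\end{itemize}
Except for the trivial case $M=0$, these follow from the assumptions in \cite{BCS}. The model case is
\begin{equation}\label{basic}
E(\beta)=\max\{0,1+\beta\},\qquad
\phi(s)=\begin{cases}0&\hbox{if }s\le M,\\ +\infty&\hbox{if }s>M.\end{cases}
\end{equation}

The main result of \cite{BCS}, Theorem 5.1, is a maximum principle in the plane. Suppose that $\phi\in\C^1$ and that the boundary of an optimal motion has a $\C^2$ parameterization $x(t,\xi)$, with $x_t$ normal to the boundary. Then $\beta(t,\xi)$ minimizes the function $b\mapsto\lambda(t)E(b)-Y(t,\xi)\,b$, where $\lambda=\phi'(\E)$ and
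\begin{equation}\label{old}
Y_t=\Big(\beta-\frac{E(\beta)}{E'(\beta)}\Big)\omega\,Y-c_1,\qquad Y(T,\xi)=c_2 .
\end{equation}
Here $\omega$ is the curvature. The regularity assumption was later lowered to $\C^{1,1}$, see \cite{B,BMS}. However, the optimal solutions provided by \cite[Theorem 4.1]{BCS} are merely sets with finite perimeter. For such sets, neither $\omega$ nor the curves $t\mapsto x(t,\xi)$ are available. This mismatch is noted in \cite{BCS}, and is described in \cite{B,BMS} as a major gap in the theory.

Our aim is to prove the maximum principle directly for sets with finite perimeter. If $\phi$ is finite and satisfies the doubling condition
\begin{equation}\label{doub}
\phi(2s)\le C\bigl(1+\phi(s)\bigr)\qquad\hbox{for all }s\ge0,
\end{equation}
for instance if $\phi(s)=s^p$ with $p>1$, we show that {\it every} optimal solution has an adjoint function $Y$. It is defined on the reduced boundary, and satisfies the minimum condition almost everywhere, together with a weak form of (\ref{old}). In addition, a Hamiltonian is conserved. No regularity of the motion is assumed, and $E,\phi$ need not be differentiable.

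\begin{remark}{\rm
We use deformations $(t,x)\mapsto(t+\ve\theta(t),\,x+\ve X(t,x))$ in place of needle variations. Two obstacles arise. First, $E$ may have a kink at $\beta_0$, the speed of the whole uncontrolled boundary. The first variation is then only sublinear, and $Y$ must be selected by a minimax argument. Second, a deformation can raise the effort by $\ve$ times the perimeter. Since the perimeter is only known to be integrable in time, the deformed set may have infinite cost. We avoid this by running the clock slightly faster when the perimeter is large. The conservation of the Hamiltonian then provides an integrable bound on $Y$, which allows us to remove this correction.}
\end{remark}

The paper proceeds as follows. Section 2 describes how the effort changes under deformations, and Section 3 contains the main theorem. In Section 4 we treat an arbitrary $\phi$ satisfying (A2), and the problem (MTP), under a Slater-type condition (A3). Section 5 recovers (\ref{old}) on regular portions of the boundary and derives further pointwise information. In Section 6 we solve a planar problem whose initial set has a small hole. Depending on its shape, the optimal sets have dense corners along the hole, or violate Conjecture 8.1 in \cite{BCS}, according to which the control acts precisely where the curvature is largest.

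Two questions are left open. We do not know whether (A3) can be dropped in the model case (\ref{basic}). Moreover, our results do not amount to a general regularity theory for optimal motions, as requested in \cite[Problem 2]{B}.

For convex planar initial sets, the maximum curvature rule was proved by Bianchini, Bressan and Chiri \cite{BBC}. Geographical constraints, not considered here, are studied in \cite{BMS}. Time reparameterization is a classical way to obtain the Erdmann condition and bounds on optimal velocities \cite{AAB,CV}, and exact penalization is a standard tool of nonsmooth optimization \cite{C}. Our selection of $Y$ is akin to the choice of a Cahn--Hoffman field for a crystalline perimeter \cite{BNP}.

\section{Preliminaries}

We adopt the weak formulation of \cite{BCS}, and refer to \cite{AFP,M} for sets of finite perimeter. Let $\Omega\subset\,]0,T[\,\times\R^n$ be bounded, with finite perimeter. Its sections $\Omega(t)$ have one-sided limits $\Omega(t\pm)$ in $\L^1$, and we set $\Omega(0)=\Omega(0+)$, $\Omega(T)=\Omega(T-)$. Let $\Sigma$ be the part of the reduced boundary where $0<t<T$, with inner normal $\nu=(\nu_0,\nu')$. Write $E_\infty=\lim_{\beta\to+\infty}E(\beta)/\beta$. The function
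$$L(v_0,v')=|v'|\,E\bigl(-v_0/|v'|\bigr),\qquad L(v_0,0)=E_\infty\max\{-v_0,0\},$$
is continuous and positively homogeneous. We call $\Omega$ a {\it motion} if the projection of the measure $\mu=L(\nu)\,\H^n\llcorner\Sigma$ on the time axis is absolutely continuous. Its density is the effort $\E(t)$. All other sets have infinite cost. An optimal solution is always understood to have finite cost.

By slicing \cite[Theorem 18.11]{M}, for a.e.~$t$ the set $\Omega(t)$ has finite perimeter $P(t)$, with inner normal $\n=\nu'/|\nu'|$. Its perimeter measure $\sigma_t$ satisfies $|\nu'|\,\H^n\llcorner\Sigma=\sigma_t\,dt$. In particular, $P$ is integrable. The inward speed is $\beta=-\nu_0/|\nu'|$.

There may also be horizontal portions $\Sigma^\pm=\{\nu=(\pm1,0)\}$. Since $L(-1,0)>0$, for a motion we can disintegrate $\H^n\llcorner\Sigma^-=\eta_t\,dt$. The measure $\eta_t$ accounts for volume removed with infinite speed. We then have
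\begin{gather}
D{\bf 1}_\Omega=(-\beta,\n)\,\sigma_t\,dt-(1,0)\,\eta_t\,dt+(1,0)\,\H^n\llcorner\Sigma^+,\label{Du}\\
\mu=\mu_t\,dt,\qquad \mu_t=E(\beta)\,\sigma_t+E_\infty\,\eta_t,\qquad \E(t)=\mu_t(\R^n).\nonumber
\end{gather}

Two consequences of (A1) will be used repeatedly. First,
\begin{equation}\label{E1}
1+|\beta|\le C\,E(\beta)\qquad\hbox{for }\beta\ge\beta_0/2 .
\end{equation}
Second, for all sufficiently small $r>0$,
\begin{equation}\label{E2}
|\tilde\beta-\beta|\le r(1+|\beta|)\quad\Longrightarrow\quad|E(\tilde\beta)-E(\beta)|\le Cr\bigl(1+E(\beta)\bigr).
\end{equation}
Indeed, if $\beta\le2\beta_0$ both values of $E$ are zero. Otherwise $1+|\beta|\le C(1+E(\beta))$, and we use the Lipschitz bound.

\medskip
A {\it deformation} is a pair $V=(\theta,X)$, where $X(t,x)=\sum_i\xi_i(t)\psi_i(x)$ is a finite sum, $\psi_i\in\C^\infty_c(\R^n;\R^n)$, and the scalar functions $\theta,\xi_i$ are absolutely continuous on $[0,T]$ and vanish at $t=0$. If they are Lipschitz we say that $V$ is Lipschitz, and write $\|X\|=\mathop{\rm ess\,sup}(|X_t|+|\nabla X|)$. The operators $\nabla$ and $\dv$ act on $x$ only. We set
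$$\Phi(t,x)=\bigl(t+\theta(t),\,x+X(t,x)\bigr),\qquad \Omega^V=\Phi(\Omega),$$
$$j=\det(I+\nabla X),\qquad R=(I+\nabla X)^{-\top}.$$

\begin{lemma}\label{l:def}
Let $\Omega$ be a motion and let $V$ be a deformation such that $\theta'\ge-1/2$, $|\nabla X|\le1/2$, and $(|\theta'|+\sum_i|\xi_i'|)P\in\L^1$. Then $\Omega^V$ is a motion on $[0,T+\theta(T)]$ with the same initial set. At the point $\Phi(t,x)$, its inner normal is $R\n/|R\n|$ and its speed is
\begin{equation}\label{bV}
\beta^V=\frac{\beta+X_t\cdot R\n}{(1+\theta')\,|R\n|}.
\end{equation}
Its measures $\sigma,\eta$ at time $t+\theta(t)$ are the images of $j|R\n|\sigma_t$ and $j\eta_t/(1+\theta')$. Hence its effort at that time is
\begin{equation}\label{eV}
e^V(t)=\int E(\beta^V)\,j\,|R\n|\,d\sigma_t+\frac{E_\infty}{1+\theta'}\int j\,d\eta_t .
\end{equation}
\end{lemma}

{\bf Proof.} If $\theta,\xi_i$ are smooth, the change of variables formula \cite[Proposition 17.1]{M} gives
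\begin{equation}\label{cof}
D{\bf 1}_{\Phi(\Omega)}=\Phi_\#\bigl(w\,\H^n\llcorner\Sigma\bigr),\qquad
w=({\rm cof}\,D\Phi)\nu=j\,\bigl(\nu_0-X_t\cdot R\nu',\ (1+\theta')R\nu'\bigr).
\end{equation}
In general, approximate $\theta',\xi_i'$ in $\L^1((1+P)dt)$ by smooth functions, preserving the lower bound on $\theta'$. Then $\Phi,j,R$ converge uniformly and $\det D\Phi$ converges in $\L^1(\Omega)$. Moreover $w$ converges in $\L^1(\H^n\llcorner\Sigma)$, because the time derivatives only multiply $\nu'$. Both sides of (\ref{cof}) thus converge as distributions, and the formula persists.

The map $\Phi$ is a homeomorphism, and $t\mapsto t+\theta(t)$ carries $(1+\theta')dt$ to Lebesgue measure. Inserting (\ref{Du}) in (\ref{cof}) we obtain the stated formulas. The initial set is unchanged because $X(t,\cdot)\to0$ in $\C^1$ as $t\to0$.
\endproof

The next lemma shows that a suitable acceleration removes the perimeter from the upper bound on $e^V$.

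\begin{lemma}\label{l:est}
There exist $r_0,\Lambda,C>0$, depending only on $E$ and $n$, such that the following holds. If $V$ is a Lipschitz deformation with $\|X\|+\|\theta'\|_{\L^\infty}\le r_0$, then for a.e.~$t$
\begin{equation}\label{est1}
|e^V(t)-\E(t)|\le C\bigl(\|X\|+|\theta'(t)|\bigr)\bigl(\E(t)+P(t)\bigr),
\end{equation}
\begin{equation}\label{est2}
\theta'(t)=-\Lambda\|X\|\quad\Longrightarrow\quad e^V(t)\le\bigl(1+C\|X\|\bigr)\E(t).
\end{equation}
\end{lemma}

{\bf Proof.} We have $|j-1|+|R-I|\le C\|X\|$. By (\ref{bV}) and (\ref{E2}),
\begin{equation}\label{pw}
\bigl|E(\beta^V)\,j|R\n|-E(\beta)\bigr|\le C\bigl(\|X\|+|\theta'|\bigr)\bigl(1+E(\beta)\bigr).
\end{equation}
The last term of (\ref{eV}) changes by a factor $1+O(\|X\|+|\theta'|)$. This proves (\ref{est1}).

Now let $\theta'(t)=-\Lambda\|X\|$. Where $\beta\ge\beta_0/2$, by (\ref{E1}) the right side of (\ref{pw}) is at most $C\|X\|E(\beta)$. Where $\beta\le\beta_0/2$, for $\Lambda$ large enough we have
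$$(1+\theta')\beta^V\le\beta+C\|X\|(1+|\beta|)\le\beta+\Lambda\|X\|\,|\beta|=(1+\theta')\beta,$$
because the constant $C$ in this line does not depend on $\Lambda$. Hence $E(\beta^V)\le E(\beta)$ at these points, and (\ref{est2}) follows.
\endproof

\section{Necessary conditions without regularity assumptions}

Let $\Omega$ be a motion. A {\it multiplier} is a pair $\pi=(\lambda,Y)$ of measurable functions $\lambda(t)$, $Y(t,x)$ such that, for a.e.~$t$ and $\sigma_t$-a.e.~$x$,
\begin{equation}\label{min}
\lambda(t)\in\partial\phi\bigl(\E(t)\bigr),\qquad
\lambda E(\beta)-Y\beta=\min_{b\in\R}\bigl\{\lambda E(b)-Yb\bigr\}.
\end{equation}
At the origin we use the convention $\phi'_-(0)=\phi'_+(0)$, so that $\lambda\ge0$. In terms of one-sided derivatives, (\ref{min}) is the system of linear inequalities
\begin{equation}\label{lin}
\phi'_-(\E)\le\lambda\le\phi'_+(\E),\qquad \lambda E'_-(\beta)\le Y\le\lambda E'_+(\beta).
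\end{equation}
In particular $0\le Y\le\lambda E_\infty$, and $Y=0$ where $\beta<\beta_0$.

Let $\dv_\tau X=\dv X-\n\cdot(\nabla X)\n$ be the tangential divergence, and let $\dot X=X_t+\beta(\nabla X)\n$ be the derivative along the normal velocity. Define
\begin{align*}
D_\pi(t;X)&=\int\Big[Y\,\dot X\cdot\n+\lambda E(\beta)\dv_\tau X\Big]d\sigma_t+\lambda E_\infty\int\dv X\,d\eta_t\,,\\
\ell(X)&=c_1\int_\Omega\dv X\,dx\,dt+c_2\int_{\Omega(T)}\dv X(T,x)\,dx\,,\\
h_\pi(t)&=\phi\bigl(\E(t)\bigr)+c_1|\Omega(t)|-\int Y\beta\,d\sigma_t-\lambda E_\infty\,\eta_t(\R^n).
\end{align*}
Our main result is the following.

\begin{theorem}\label{t:main}
Assume (A1)-(A2), with $\phi$ finite. Let $\Omega$ be an optimal solution of (OP) such that
\begin{equation}\label{int}
\int_0^T\phi\bigl(2\E(t)\bigr)\,dt<\infty .
\end{equation}
This holds for every optimal solution if $\phi$ satisfies (\ref{doub}), and for every finite $\phi$ if $\E$ is bounded. Then there exists a pair $\pi=(\lambda,Y)$ with the following properties.
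\begin{itemize}
\item[(i)] The minimum condition (\ref{min}) holds, and $\lambda\E+\int Y(1+|\beta|)\,d\sigma_t$ is integrable on $[0,T]$.
\item[(ii)] For every $X\in\C^1([0,T]\times\R^n;\R^n)$ with $X(0,\cdot)=0$, one has the adjoint equation
\begin{equation}\label{adj}
\int_0^TD_\pi(t;X)\,dt+\ell(X)=0 .
\end{equation}
\item[(iii)] The Hamiltonian $h_\pi(t)$ is a.e.~equal to a constant.
\end{itemize}
\end{theorem}

{\bf Proof. 1.} Consider the sets of times
$$S_k=\{t\in[0,T];\ \E(t)+P(t)\le k\},\qquad N_k=[0,T]\setminus S_k .$$
Then $|N_k|\to0$. Fix $k_0$ with $|S_{k_0}|>0$, and let $k\ge k_0$. Call $\Pi_k$ the set of multipliers, restricted to times in $S_k$. By (\ref{lin}), this is a nonempty, convex, weak* compact subset of $\L^\infty(dt)\times\L^\infty(\sigma_t\,dt)$. Since $Y=0$ for $\beta<\beta_0$, we can replace $\beta$ by $\max\{\beta,\beta_0\}$ in $D_\pi$ and $h_\pi$, and the modulus of this function is at most $C(1+E(\beta))$. Hence, for every Lipschitz deformation $V$, the map
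$$\pi\mapsto F_k(\pi,V)\doteq\int_{S_k}\bigl[\theta'h_\pi+D_\pi(t;X)\bigr]dt+\ell(X)$$
is affine and weak* continuous on $\Pi_k$. For the same reason there is a constant $C_*$ such that
\begin{equation}\label{hb}
|h_\pi(t)|\le C_*\qquad\hbox{for a.e. }t\in S_{k_0}\hbox{ and every multiplier }\pi.
\end{equation}

\v{\bf 2.} Let $V$ be a Lipschitz deformation with $\theta(T)=0$. For small $\ve>0$, optimality and Lemma \ref{l:def} give
\begin{equation}\label{dJ}
0\le\J(\Omega^{\ve V})-\J(\Omega)=\int_0^T\Delta_\ve(t)\,dt+\ve\,\ell(X)+O(\ve^2),
\end{equation}
where
$$\Delta_\ve(t)=(1+\ve\theta')\,\phi(e^{\ve V})-\phi(\E)+\ve\theta'c_1|\Omega(t)|.$$
We claim that for some $\pi\in\Pi_k$, depending on $V$,
\begin{equation}\label{good}
\lim_{\ve\to0+}\frac1\ve\int_{S_k}\Delta_\ve\,dt+\ell(X)=F_k(\pi,V).
\end{equation}
Indeed, for the deformation $\ve V$ one has at each point
$$j|R\n|=1+\ve\dv_\tau X+o(\ve),\qquad \beta^{\ve V}=\beta+\ve b+o(\ve),\qquad b\doteq\dot X\cdot\n-\theta'\beta .$$
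Set $q=E'_+(\beta)$ where $b\ge0$, and $q=E'_-(\beta)$ elsewhere. By (\ref{pw}) and dominated convergence, the right derivative of $e^{\ve V}(t)$ at $\ve=0$ equals
$$e_1(t)=\int\bigl[qb+E(\beta)\dv_\tau X\bigr]d\sigma_t+E_\infty\int(\dv X-\theta')\,d\eta_t .$$
Set $\lambda=\phi'_+(\E)$ where $e_1\ge0$, and $\lambda=\phi'_-(\E)$ elsewhere. Then $\pi=(\lambda,\lambda q)$ is a multiplier, and $\Delta_\ve/\ve\to\theta'h_\pi+D_\pi$ for a.e.~$t$. By (\ref{est1}), the quotients $\Delta_\ve/\ve$ are uniformly bounded on $S_k$. This proves (\ref{good}).

\v{\bf 3.} We now deal with the times in $N_k$. Let ${\cal V}_k$ be the vector space of Lipschitz deformations such that $\theta(T)=0$ and $\theta'=0$ a.e.~on $N_k$. Given $V\in{\cal V}_k$, define $\widetilde V=(\tilde\theta,X)$ by
$$\tilde\theta'=\theta'+\Lambda\|X\|\left(\frac{|N_k|}{|S_{k_0}|}\,{\bf 1}_{S_{k_0}}-{\bf 1}_{N_k}\right).$$
Then $\tilde\theta(T)=0$, so step 2 applies to $\widetilde V$. On $N_k$ we have $\tilde\theta'=-\Lambda\|X\|\le0$. By (\ref{est2}) and the convexity of $\phi$, for small $\ve$ it follows that
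$$\Delta_\ve(t)\le\phi\bigl((1+C\ve\|X\|)\E\bigr)-\phi(\E)\le C\ve\|X\|\,\phi(2\E)\qquad\hbox{on }N_k .$$
Moreover, (\ref{hb}) yields $|F_k(\pi,\widetilde V)-F_k(\pi,V)|\le C_*\Lambda|N_k|\,\|X\|$. Combining these bounds with (\ref{dJ}) and (\ref{good}), we obtain
\begin{equation}\label{sub}
\max_{\pi\in\Pi_k}F_k(\pi,V)+\delta_k\|X\|\ge0\qquad\hbox{for all }V\in{\cal V}_k,
\end{equation}
where $\delta_k=C\int_{N_k}(1+\phi(2\E))\,dt$. By (\ref{int}), $\delta_k\to0$.

\v{\bf 4.} We recall the minimax theorem \cite{F}. If $K$ is a compact convex set, $Z$ is a convex set, and $f:K\times Z\to\R$ is continuous and concave in the first variable and convex in the second, then $\max_K\inf_Zf=\inf_Z\max_Kf$.

Apply this to $f=F_k(\pi,V)+\delta_k\|X\|$. By (\ref{sub}) there is one multiplier $\pi_k=(\lambda_k,Y_k)\in\Pi_k$ for which $f(\pi_k,\cdot)\ge0$. Since $F_k$ is linear in $V$, this means
\begin{equation}\label{app}
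|F_k(\pi_k,V)|\le\delta_k\|X\|\qquad\hbox{for all }V\in{\cal V}_k .
\end{equation}

\v{\bf 5.} In this step we bound $Y_k$ by an integrable function of time. Taking $X=0$ in (\ref{app}), we see that $h_{\pi_k}$ is orthogonal to all bounded functions with zero average on $S_k$. Hence it is constant on $S_k$. By (\ref{hb}) this constant lies in $[-C_*,C_*]$. Therefore
$$-\int Y_k\,\beta\,d\sigma_t\le C_*+\lambda_k\E\qquad\hbox{for a.e. }t\in S_k .$$
Where $\beta\ge\beta_0/2$, (\ref{E1}) gives $Y_k(1+|\beta|)\le C\lambda_kE(\beta)$. At all other points $Y_k(1+|\beta|)\le-CY_k\beta$. Finally $\lambda_k\E\le\phi(2\E)$, by convexity. Together, these inequalities yield
\begin{equation}\label{dom}
\lambda_k\E+\int Y_k(1+|\beta|)\,d\sigma_t\le C\bigl(1+\phi(2\E)\bigr)\qquad\hbox{for a.e. }t\in S_k,
\end{equation}
with $C$ independent of $k$.

\v{\bf 6.} Along a diagonal subsequence, $\pi_k$ converges weak* on every $S_i$ to a multiplier $\pi$. The bound (\ref{dom}) and the constancy of the Hamiltonian are preserved in the limit. This proves (i) and (iii).

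Take $\theta=0$ in (\ref{app}). By (\ref{dom}), for $k\ge i$ we have
$$\left|\int_{S_i}D_{\pi_k}(t;X)\,dt+\ell(X)\right|\le\bigl(\delta_k+C\delta_i\bigr)\|X\|.$$
Letting $k\to\infty$ and then $i\to\infty$, we obtain (\ref{adj}) for the fields $X$ of Lipschitz deformations. Since $\Omega$ is bounded, multiplying by a cutoff extends this to all polynomial fields vanishing at $t=0$. By approximation in $\C^1$ on a compact set, (ii) follows.
\endproof

\begin{remark}\label{r:used}{\rm
The proof does not use the superlinear growth of $\phi$. Optimality enters only through the inequality $\J(\Omega^{\ve V})\ge\J(\Omega)$, for each Lipschitz deformation with $\theta(T)=0$ and all sufficiently small $\ve>0$.}
\end{remark}

\section{General costs and bounds on the effort}

When $\phi$ can take the value $+\infty$, a deformation may violate the bound on the effort. To repair this violation we use a constraint qualification.
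\begin{itemize}
\item[{\bf (A3)}] {\it The perimeter $P$ is essentially bounded. Moreover, there exist $s_0<M$, a measurable function $\alpha:[0,T]\to[0,1]$, and a finite sum $W(t,x)=\sum_ia_i(t)\psi_i(x)$ with $a_i\in\L^\infty$, $\psi_i\in\C_c^\infty(\R^n;\R^n)$, such that}
\begin{equation}\label{slater}
\int E(\alpha\beta+W\cdot\n)\,d\sigma_t+\alpha E_\infty\,\eta_t(\R^n)\le s_0\qquad\hbox{\it for a.e. }t.
\end{equation}
\end{itemize}
In words, by slowing down the motion and adding a smooth drift one can bring the effort strictly below $M$. This condition allows corners and changes of topology, and can often be checked from the perimeter alone.

\begin{lemma}
A motion satisfies (A3) in each of the following cases.
\begin{itemize}
\item[(a)] $E(0)\,\|P\|_{\L^\infty}<M$. For finite $\phi$, this just says that $P$ is bounded.
\item[(b)] Every one-sided limit $\Omega(t_0\pm)$, $t_0\in[0,T]$, has finite perimeter $P_\pm(t_0)$, and
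$$\mathop{\rm ess\,lim\,sup}_{t\to t_0\pm}P(t)<P_\pm(t_0)+\frac{M}{|\beta_0|E_\infty}.$$
This holds if $t\mapsto{\bf 1}_{\Omega(t)}\in\L^1$ and $t\mapsto P(t)\in\R$ are continuous on $[0,T]$.
\end{itemize}
\end{lemma}

{\bf Proof.} In both cases we take $\alpha=0$. For (a), let $W=0$. For (b), observe that any $\psi\in\C_c^\infty$ with $|\psi|\le1$ satisfies
$$\int E(\beta_0\psi\cdot\n)\,d\sigma_t\le|\beta_0|E_\infty\int(1-\psi\cdot\n)\,d\sigma_t=|\beta_0|E_\infty\Big(P(t)+\int_{\Omega(t)}\dv\psi\,dx\Big).$$
Choose $\psi$ so that $-\int_{\Omega(t_0\pm)}\dv\psi$ is close to $P_\pm(t_0)$. On a one-sided neighborhood of $t_0$, the right side is then a.e.~bounded by a constant smaller than $M$. Finitely many of these neighborhoods cover $[0,T]$ up to a finite set. We take $W=\beta_0\psi$, piecewise constant in time.
\endproof

\begin{theorem}\label{t:con}
Assume (A1)-(A2), and let $\Omega$ be an optimal solution of (OP) which satisfies (A3). Then $\E$ is essentially bounded, and conclusions (i)--(iii) of Theorem \ref{t:main} hold with bounded functions $\lambda,Y$.
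\end{theorem}

{\bf Proof.} We show that $\phi$ can be replaced by a Lipschitz function.

\v{\bf 1.} Increase $s_0$ slightly, and fix $s_0<s_1<s_2<M$. Let ${\cal K}$ be the family of motions on $[0,T]$ which start from $\Omega_0$, satisfy (\ref{slater}) for some $\alpha,W$, and for which
$$|\Omega(t)|,\qquad P(t),\qquad\|W(t,\cdot)\|_{\C^1},\qquad\int_0^T\E\,dt$$
are all bounded by $K$. We choose $K$ strictly larger than the corresponding bounds for the optimal motion.

For every Lipschitz deformation $V$ with $\theta(T)=0$, one has $\Omega^{\ve V}\in{\cal K}$ for small $\ve$. Indeed, at time $t+\ve\theta(t)$ we can use the same $\alpha(t)$ and $W(t,\cdot)$. By Lemma \ref{l:def}, the argument of $E$ in (\ref{slater}) changes by at most $C\ve(1+\alpha|\beta|)$, and $\alpha|\beta|\le|\alpha\beta+W\cdot\n|+K$. By (\ref{E2}), the left side of (\ref{slater}) changes by $O(\ve)$, uniformly in $t$. The other bounds follow from Lemmas \ref{l:def} and \ref{l:est}.

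\v{\bf 2.} For $m>\phi'_+(s_2)$, let $r_m\ge s_2$ be a point where $ms-\phi(s)$ attains its maximum. Define $\phi_m=\phi$ on $[0,r_m]$, and $\phi_m(s)=\phi(r_m)+m(s-r_m)$ for $s\ge r_m$. This function is convex and Lipschitz, and $\phi_m\le\phi$. Call $\J_m$ the corresponding cost, and notice that
$$\Gamma_m\doteq m(r_m-s_1)-\phi(r_m)\ge m(s_2-s_1)-\phi(s_2)\to+\infty .$$
Let $\widehat\Omega\in{\cal K}$ have effort $\widehat\E$, and assume $\J_m(\widehat\Omega)\le\J(\Omega)$. The function
$$g_0=\frac{\max\{\widehat\E-r_m,0\}}{r_m-s_1}\qquad\hbox{satisfies}\qquad\int_0^Tg_0\,dt\le\frac{\J(\Omega)}{m(s_2-s_1)}.$$
In the next two steps we prove that, for large $m$,
\begin{equation}\label{pen}
\J(\Omega)\le\J_m(\widehat\Omega)-(\Gamma_m-C)\int_0^Tg_0\,dt .
\end{equation}
All constants, and the threshold for $m$, will be independent of $\widehat\Omega$. The constants will also be independent of $m$.

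\v{\bf 3.} Here $\beta,\n,\alpha,W$ refer to $\widehat\Omega$. Given an integrable function $g\ge0$, set $y(t)=\int_0^tg$, and deform $\widehat\Omega$ by
$$\theta'=\frac{(1-\alpha)g}{1+\alpha g},\qquad X_t=\frac{g\,W}{1+\alpha g}.$$
Then $0\le\theta'\le g$ and $|\nabla X|\le Ky$. If $y(T)$ is small, Lemma \ref{l:def} applies, with
$$\beta^V=\frac1{1+g}\cdot\frac{\beta}{|R\n|}+\frac g{1+g}\cdot\frac{\alpha\beta+W\cdot R\n}{|R\n|},\qquad\frac1{1+\theta'}=\frac{1+\alpha g}{1+g}.$$
The convexity of $E$, together with (\ref{E2}) and (\ref{slater}), yields
\begin{equation}\label{mix}
(1+g)\,e^V\le\widehat\E+C_1y\,(1+\widehat\E)+g\,(s_0+C_1y).
\end{equation}
We now choose $g=g_0+g_1$, where $g_1=C_1y(1+\widehat\E)/(s_2-s_1)$. This is a linear ODE for $y$, with integrable coefficients, and Gronwall's lemma gives $y(T)\le C\int g_0$. For large $m$, therefore, $y(T)$ is as small as required and $s_0+C_1y\le s_1$. Setting $\bar e=\min\{\widehat\E,r_m\}$, from (\ref{mix}) we obtain
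$$(1+g)\,e^V\le\widehat\E+g_0s_1+g_1s_2=(1+g_0)\,\bar e+g_1s_2 .$$
Since $\phi$ is convex and nondecreasing,
$$(1+\theta')\,\phi(e^V)\le(1+g_0)\,\phi(\bar e)+g_1\phi(s_2)=\phi_m(\widehat\E)-\Gamma_mg_0+g_1\phi(s_2).$$
The two volume terms in (\ref{cost}) increase by at most $Cy(T)$. Hence the cost of $\widehat\Omega^V$, computed on the longer interval $[0,T+\theta(T)]$, is bounded by the right side of (\ref{pen}).

\v{\bf 4.} We stop the motion $\widehat\Omega^V$ at time $T$, and call $\E^V$ its effort. By (\ref{Du}) and (\ref{E1}), stopping raises the terminal cost by at most $C\int_T^{T+\theta(T)}\E^V dt$. On the other hand, it saves $\int_T^{T+\theta(T)}\phi(\E^V)\,dt$. By superlinearity, $Cs-\phi(s)$ is bounded above. The net increase is thus at most $C\theta(T)\le Cy(T)$. Since $\Omega$ is optimal, (\ref{pen}) follows.

\v{\bf 5.} Fix $m$ so large that (\ref{pen}) holds with $\Gamma_m>C$. Taking $\widehat\Omega=\Omega$ we find $\E\le r_m$ a.e., hence $\J_m(\Omega)=\J(\Omega)$. In turn, (\ref{pen}) shows that $\Omega$ minimizes $\J_m$ on ${\cal K}$. By step 1 and Remark \ref{r:used}, Theorem \ref{t:main} applies with $\phi_m$ in place of $\phi$. It provides a multiplier with $\lambda\le m$ and $Y\le mE_\infty$. Finally $\partial\phi_m(\E)\subseteq\partial\phi(\E)$, because $\phi_m\le\phi$ with equality on $[0,r_m]$.
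\endproof

The same arguments cover the minimum time problem.

\begin{theorem}\label{t:mtp}
Assume (A1), and let $\phi$ be as in (\ref{basic}). Let $\Omega$ be an optimal solution of (MTP), with duration $T>0$, which satisfies (A3). Then there is a bounded multiplier $(\lambda,Y)$ such that (\ref{adj}) holds with $c_1=c_2=0$, and
$$\int Y\beta\,d\sigma_t+\lambda E_\infty\,\eta_t(\R^n)=1\qquad\hbox{for a.e. }t.$$
\end{theorem}

{\bf Proof.} The motion $\Omega$ minimizes $T+\int_0^T\phi(\E)\,dt$ among motions of any duration which join $\Omega_0$ to the empty set. This class is preserved by deformations, with no condition on $\theta(T)$. We repeat the proof of Theorem \ref{t:con} for motions in this class with duration at most $2T$, omitting step 4. In the proof of Theorem \ref{t:main} we then drop the condition $\theta(T)=0$. The additional term $\ve\theta(T)$ in (\ref{dJ}) replaces $h_\pi$ by $h_\pi+1$ in $F_k$. Since $\theta'$ is now arbitrary on $S_k$, step 5 gives $h_{\pi_k}+1=0$. This identity passes to the limit.
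\endproof

\section{Pointwise optimality conditions}

Throughout this section, $\pi=(\lambda,Y)$ is a multiplier provided by Theorem \ref{t:main}, \ref{t:con} or \ref{t:mtp}. In all cases $\lambda$ is integrable. We first show that (\ref{adj}) reduces to the known equation wherever the boundary is regular.

\begin{corollary}\label{c:reg}
Suppose that, in a relatively open subset of $]0,T]\times\R^n$, the set $\Omega$ lies on one side of a hypersurface, given by a $\C^{1,1}$ embedding $(t,\xi)\mapsto(t,x(t,\xi))$ with $x_t=\beta\n$. Here $t$ ranges over an interval $I$, and $\xi$ over an open subset of $\R^{n-1}$. Let $\omega=-\dv_\tau\n$. Then, after a modification on a null set, $Y(\cdot,\xi)$ is locally absolutely continuous for a.e.~$\xi$, and
\begin{equation}\label{ode}
Y_t=\bigl(\beta Y-\lambda E(\beta)\bigr)\,\omega-c_1,\qquad Y(T,\xi)=c_2\ \hbox{ if }T\in I.
\end{equation}
\end{corollary}

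{\bf Proof.} Write $d\sigma_t=\rho\,d\xi$. Then $\rho$ is locally Lipschitz, with $\rho_t=-\beta\omega\rho$. By the divergence theorem, (\ref{adj}) involves only the restriction of $X$ to the boundary and its derivatives along the boundary. Every $\C^1_c$ function of $(t,\xi)$ is such a restriction. By mollification, we can also use compactly supported Lipschitz functions. The choice $X=\varphi\n$, with $\varphi$ a scalar test function, gives
$$\iint\bigl[Y\varphi_t-\lambda E(\beta)\,\omega\varphi-c_1\varphi\bigr]\rho\,d\xi\,dt=c_2\int(\varphi\rho)(T,\xi)\,d\xi,$$
where the right side is absent if $T\notin I$. Hence $(Y\rho)_t=-(\lambda E(\beta)\omega+c_1)\rho$, with $Y=c_2$ at $t=T$. This is (\ref{ode}).
\endproof

\begin{remark}{\rm
If $E$ is differentiable for $\beta>\beta_0$, then $\lambda E(\beta)=YE(\beta)/E'(\beta)$, the quotient being zero for $\beta\le\beta_0$. Thus (\ref{ode}) coincides with (\ref{old}). A motion with a global $\C^{1,1}$ parameterization on $[0,T]$ has bounded effort and continuous perimeter, so it satisfies (\ref{int}) for finite $\phi$, and (A3). Our theorems therefore contain the maximum principles in \cite[Theorems 5.1 and 6.1]{BCS} and \cite[Theorem 5.1]{B}, in their almost everywhere form. The positivity of $\lambda$ is proved next.}
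\end{remark}

For $\psi\in\C^1(\R^n;\R^n)$, let $p_\psi(t)=\int Y\,\psi\cdot\n\,d\sigma_t$. Taking $X=\xi(t)\psi(x)$ in (\ref{adj}), we see that $p_\psi$ agrees a.e.~with an absolutely continuous function, and
\begin{equation}\label{mom}
p_\psi'(t)=D_\pi(t;\psi)+c_1\int_{\Omega(t)}\dv\psi\,dx .
\end{equation}

\begin{corollary}
If $c_1>0$, then $\lambda(t)>0$ for a.e.~$t$ such that $|\Omega(t)|>0$. In particular, if $\phi$ is as in (\ref{basic}), then $\E(t)=M$ at these times.
\end{corollary}

{\bf Proof.} Take $\psi(x)=x$. At a.e.~time where $\lambda=0$ we have $Y=0$, hence $p_\psi=0$ and $D_\pi=0$. The derivative $p_\psi'$ vanishes a.e.~on this set as well. Then (\ref{mom}) gives $nc_1|\Omega(t)|=0$.
\endproof

The next result gives the constant curvature condition (CC) of \cite{BCS} on open regions where the control is active. Here the smoothness of the boundary is part of the conclusion.

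\begin{corollary}
Let $E$ be as in (\ref{basic}), and $c_1>0$. Suppose that $L(\nu)>0$ at $\H^n$-a.e.~point of $\Sigma$ in an open cylinder $I\times O$. Then $\lambda$ agrees a.e.~with a locally absolutely continuous function on the open set $I'$ of times $t\in I$ where $\Omega(t)$ has positive perimeter in $O$. For a.e.~$t\in I'$, the reduced boundary of $\Omega(t)$ in $O$ is a smooth hypersurface, with constant mean curvature
$$\omega=-\frac{\lambda'(t)+c_1}{\lambda(t)}.$$
\end{corollary}

{\bf Proof.} In the cylinder, $Y=\lambda$ and $\Sigma^+$ is negligible. For $\psi\in\C^\infty_c(O;\R^n)$ let $q_\psi(t)=-\int_{\Omega(t)}\dv\psi\,dx$. By (\ref{Du}) this function is absolutely continuous on $I$, with
$$q_\psi'=\int\beta\dv\psi\,d\sigma_t+\int\dv\psi\,d\eta_t .$$
The set $I'$ is the union of the open sets $\{q_\psi\ne0\}$. Since $p_\psi=\lambda q_\psi$, the first statement follows. Equation (\ref{mom}) now reads $(\lambda q_\psi)'=\lambda q_\psi'+\lambda\int\dv_\tau\psi\,d\sigma_t-c_1q_\psi$. Therefore
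$$\int\dv_\tau\psi\,d\sigma_t=\frac{\lambda'+c_1}{\lambda}\int\psi\cdot\n\,d\sigma_t .$$
Using a countable dense family of fields, for a.e.~$t\in I'$ this holds for all $\psi$. By Allard's theorem \cite{A}, an integral varifold with bounded generalized mean curvature is a $\C^{1,\gamma}$ submanifold near each point of density one. This applies at all points of the reduced boundary in $O$, and elliptic regularity completes the proof.
\endproof

In the plane, \cite[Theorem 7.1]{BCS} excludes corners adjacent to an active arc. The weak equation also supplies the boundary value of $Y$ at the corners that remain.

\begin{corollary}
Let $n=2$, and assume $E(\beta)>\beta E'_+(\beta)$ for all $\beta>0$. Suppose that, for $t$ in an open interval $I$, in a neighborhood of a curve $(t,Q(t))$ the set $\Omega(t)$ is bounded by two arcs $\gamma_i(t,s)$, $s\ge0$, with $\gamma_i(t,0)=Q(t)$. Assume that the $\gamma_i$ are $\C^1$ in $(t,s)$ and parameterized by arc length, with linearly independent tangents $\tau_1,\tau_2$ at $s=0$. Then, as $r\to0$,
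$$Y_i^r(t)\doteq\frac1r\int_{\gamma_i\cap B(Q(t),r)}Y\,d\sigma_t\ \to\ 0\qquad\hbox{in }\L^1_{loc}(I),\quad i=1,2.$$
Moreover, for a.e.~$t$ with $\lambda(t)>0$, the speeds $\beta_i$ of the two arcs at $Q(t)$ are at most $\beta_0$.
\end{corollary}

{\bf Proof.} Locally in time, $0\le Y_i^r\le C\lambda$. Let $Y_1,Y_2$ be weak limits along any subsequence. Averaging the inequalities in (\ref{min}) we find
$$H_i\doteq\lambda E(\beta_i)-Y_i\beta_i=\min_b\{\lambda E(b)-Y_ib\}.$$
In (\ref{adj}) take $X=\chi(t)\max\{0,\,1-|x-Q(t)|/r\}$, with $\chi\in\C^1_c(I;\R^2)$. This is justified by smoothing the radial profile. Let $\n_i$ be the inner normals at $Q$. Letting $r\to0$ we obtain
$$\sum_{i=1}^2\bigl[Y_i\,(Q'\cdot\tau_i)\,\n_i-\lambda E(\beta_i)\,\tau_i\bigr]=0 .$$
We may assume $\n_1=\tau_1^\perp$ and $\n_2=-\tau_2^\perp$. Rotating by a right angle and using $\beta_i=Q'\cdot\n_i$, this becomes
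$$Y_1Q'+H_1\n_1=Y_2Q'+H_2\n_2 .$$
The scalar product with $\n_1$ gives $H_2\,\n_1\cdot\n_2=\lambda E(\beta_1)-Y_2\beta_1\ge H_2$. Since $\n_1\ne\n_2$, we deduce $H_2\le0$. But the assumptions on $E$ imply $H_2>0$ whenever $Y_2>0$. Hence $Y_2=0$, and likewise $Y_1=0$. Since $Y_i^r\ge0$, the convergence is strong. Finally, $Y_i=0$ forces $\lambda E(\beta_i)=0$.
\endproof

\section{An optimal motion with a shrinking hole}

Let $n=2$, and let $E,\phi$ be as in (\ref{basic}) with $M=1$. Fix $T=1/20$, $c_1>0$ and $c_2\ge0$. We write $B_r$ for the open disc of radius $r$ centered at the origin. Let $G_1$ be a nonempty open set with closure in $B_1$, which is either convex or has $\C^2$ boundary. For small $\delta>0$ take
$$G=\delta G_1,\qquad\Omega_0=\overline B_4\setminus G .$$
Let $d$ be the signed distance from $\partial G$, positive inside $G$. Without control, the hole evolves as $G(t)=\{d>t\}$, and has disappeared by time $\delta$. Let $a(t)=\pi r(t)^2$ solve
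$$a'=2\sqrt{\pi a}-1,\qquad a(0)=16\pi .$$

\begin{theorem}
For $\delta$ small enough, $\Omega^*(t)=B_{r(t)}\setminus G(t)$ is an optimal solution of (OP). Moreover, every optimal solution $\Omega$ has the following property. For a.e.~$t\le\delta$, no effort is spent in $B_\delta$, and $\Omega(t)$ is a disc of area $a(t)$ from which $G(t)$ has been removed.
\end{theorem}

{\bf Proof. 1.} The motion $\Omega^*$ has $\beta=-1$ along the hole, and spends the effort $2\pi r-a'=1$ along the outer circle. Let $\Omega$ be any motion from $\Omega_0$ with $\E\le1$. By (\ref{Du}),
\begin{equation}\label{ut}
\partial_t{\bf 1}_\Omega\ge(\sigma_t-\mu_t)\,dt .
\end{equation}
Below, differential inequalities are meant in distributional sense, and we use left continuous representatives. From (\ref{ut}) we get $|B_2\setminus\Omega(t)|\le|G|+t\le1/16$. We claim that, for a.e.~$t$ and an absolute constant $c>0$,
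\begin{equation}\label{iso}
\sigma_t(B_1)\ge c\,|B_1\setminus\Omega(t)|^{1/2},\qquad\sigma_t(\R^2\setminus B_1)\ge2\sqrt{\pi\,|\Omega(t)\cup B_1|}.
\end{equation}
The first bound is the relative isoperimetric inequality. For the second, let $l(s)=\H^1(\partial B_s\setminus\Omega(t))$. For a.e.~$s\in[1,2]$, the set $\Omega(t)\cup B_s$ has perimeter $\sigma_t(\R^2\setminus B_s)+l(s)$. By the isoperimetric inequality, it suffices to show that $l(s)\le\sigma_t(B_s\setminus B_1)$ for a set of radii of positive measure.

This is clear if $l=0$ on such a set. Otherwise $0<l(s)<1/4$, except on a set of measure at most $1/4$. Almost every circle with this property meets the reduced boundary of $\Omega(t)$. Hence $\sigma_t(B_{3/2}\setminus B_1)\ge1/4$, and the radii $s>3/2$ with $l(s)<1/4$ will do.

\v{\bf 2.} Define
$$A(t)=|\Omega(t)\cup B_\delta|,\qquad b(t)=|B_\delta\setminus\Omega(t)|,\qquad z(t)=\int_0^t\bigl[\mu_s(B_\delta)+\sigma_s(B_1\setminus B_\delta)\bigr]ds .$$
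Integrate (\ref{ut}) outside and inside $B_\delta$. Using (\ref{iso}) and $b\le\pi\delta^2$, we obtain
\begin{equation}\label{Ab}
A'\ge2\sqrt{\pi A}-1+z',\qquad b'\le z'-\frac{\kappa}{\delta}\,b,
\end{equation}
with $\kappa=c/\sqrt\pi$. By comparison $A\ge a$. Integrating the first inequality then gives $A\ge a+z$.

\v{\bf 3.} We claim that, for a constant $C_0$ independent of $\delta$ and $\Omega$,
\begin{equation}\label{hole}
\bigl|B_\delta\setminus\bigl(\Omega(t)\cup G(t)\bigr)\bigr|\le C_0\,z(t)\qquad\hbox{for }t\le\delta .
\end{equation}
Let $u=1-{\bf 1}_\Omega$. By (\ref{ut}), $\int_{B_\delta\setminus G}u\,dx\le z(t)$. It remains to estimate the integral of $u$ over $G\setminus G(t)$.

If $G$ is convex, $d$ is concave. If $\partial G$ is $\C^2$, then $d$ is $\C^2$ near $\partial G$ and locally semiconcave in $G$. By scaling, in both cases there is a cutoff $\zeta\in\C_c^\infty(B_\delta;[0,1])$, equal to $1$ on $G$, such that $|\nabla\zeta|\le K/\delta$ and $\Delta d\le K/\delta$ near its support. Here $K$ depends only on $G_1$.

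Let $f:\R\to[0,1]$ be smooth and vanish on $[0,\infty[$. Set $\chi=\zeta\,f(d-t)$ and $w(t)=\int\chi u\,dx$, so that $w(0)=0$. For a mollification $d_\ve$ of $d$ we have
$$-\int\chi\,d\sigma_t\le\int u\dv(\chi\nabla d_\ve)\,dx\le\int u\,\nabla\chi\cdot\nabla d_\ve\,dx+\frac K\delta\,w .$$
Since $|\nabla d|=1$ a.e., one has $\chi_t+\nabla\chi\cdot\nabla d=f(d-t)\,\nabla\zeta\cdot\nabla d$. Letting $\ve\to0$ and using (\ref{ut}), we find $w'\le z'+(K/\delta)(w+z)$. Hence $w(t)\le(1+K)e^Kz(t)$ for $t\le\delta$. Letting $f$ increase to the characteristic function of $]-\infty,0[$ proves (\ref{hole}).

\v{\bf 4.} We now compare the areas:
\begin{equation}\label{diff}
|\Omega(t)|-|\Omega^*(t)|=(A-a)-\bigl(b-|G(t)|\bigr)\ge z-\bigl(b-|G(t)|\bigr).
\end{equation}
For $t\le\delta$, by (\ref{hole}) the right side is at least $-C_0z(\delta)$. For $t\ge\delta$, (\ref{Ab}) and (\ref{hole}) give
$$b(t)\le C_0z(\delta)\,e^{-\kappa(t-\delta)/\delta}+z(t)-z(\delta),$$
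so the right side of (\ref{diff}) is at least $z(\delta)\bigl(1-C_0e^{-\kappa(t-\delta)/\delta}\bigr)$. For small $\delta$ we conclude that
$$\J(\Omega)-\J(\Omega^*)\ge\frac{c_1T}2\,z(\delta).$$
Thus $\Omega^*$ is optimal.

If $\Omega$ is optimal too, then $z(\delta)=0$. The difference (\ref{diff}) is then nonnegative, and must vanish a.e. For $t\le\delta$, this and (\ref{hole}) imply $B_\delta\setminus\Omega(t)=G(t)$ and $A=a$. Moreover $\sigma_t(B_1\setminus B_\delta)=0$, so $\Omega(t)$ contains $B_1\setminus B_\delta$. Equality in the first part of (\ref{Ab}) now says that $\Omega(t)\cup B_\delta$ has perimeter $2\sqrt{\pi A}$. Hence it is a disc.
\endproof

\begin{remark}{\rm
Take $G_1$ smooth, simply connected and not convex. Then $\Omega_0$ is smooth and connected, and at some point of $\partial G$ its curvature is positive, of order $1/\delta$. For small times, the maximum curvature of every optimal set is attained on the hole, where no control is applied. The whole effort goes to the outer circle, whose curvature is at most $1/4$. Thus Conjecture 8.1 of \cite{BCS} does not extend from convex sets \cite{BBC} to general ones.}
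\end{remark}

\begin{remark}{\rm
Take $G_1$ convex, with corners dense in its boundary. Then every nonempty set $G(t)$ has dense corners as well. Indeed, an arc of $\partial G(t)$ without corners, moved outward by a distance $t$ along its normal, would give an arc of $\partial G$ touched at each point by a disc contained in $G$. Such an arc has no corners. In this case no optimal motion has a piecewise $\C^1$ boundary, and the earlier maximum principles do not apply. Theorem \ref{t:con} does apply to $\Omega^*$. Its perimeter is bounded, and (\ref{slater}) holds with $\alpha=1$, $s_0=0$, and a field $W$ equal to $x/|x|$ near the outer circle and to zero in $B_1$.}
\end{remark}

\end{document}
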